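\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\oF}{\overline F}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Sharp asymptotics of the expected utility of dividends]{Sharp Asymptotics of the Expected Utility of Dividends in a Classical Risk Process with General Claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the dividend rate that maximizes the expected discounted utility of dividends in the Cram\'er--Lundberg model, for large reserves. For marginal utility that varies regularly with negative index, we give a necessary and sufficient condition on the claims for the rate to be asymptotically linear with the slope of the riskless problem. Under power utility, every claim distribution satisfies it. For power, logarithmic and other hyperbolic utilities, we expand the rate and the value function to any order under moment conditions, and we find the correction caused by regularly varying claim tails of non-critical index. For light-tailed claims, we obtain a two-term formula without regular variation of the utility.
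\end{abstract}

\maketitle

\section{Introduction}

The question of how an insurer should distribute its surplus goes back to De Finetti \cite{Fin} and, in continuous time, to Gerber \cite{Gerb}. In the classical model the reserves are
\begin{equation}\label{CL}
R_t=x+\mu t-S_t,\qquad S_t=\sum_{i=1}^{N_t}Y_i .
\end{equation}
Here $x\ge0$, $\mu>0$, $N$ is a Poisson process of rate $\lambda>0$, and the claims $Y_i$ are independent copies of a positive random variable $Y$, independent of $N$. We write $\oF(y)=\PP(Y>y)$. Unless stated otherwise, the law of $Y$ is arbitrary. The net profit condition is never needed.

Paying dividends at rate $d_t\ge0$ leaves the reserves $X_t=R_t-\int_0^td_s\,ds$, with ruin time $\tau=\inf\{t:X_t<0\}$. A strategy is admissible if it is progressively measurable for the filtration of $R$, vanishes from $\tau$ on, and lets ruin occur only at a claim. For a discount rate $\beta>0$, the value function is the supremum over admissible strategies
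\begin{equation}\label{value}
v(x)=\sup_{(d_t)}\E_x\int_0^\tau e^{-\beta t}U(d_t)\,dt,
\end{equation}
and $v=0$ on $(-\infty,0)$. Throughout, the utility $U$ is continuous, increasing and strictly concave on $[0,\infty)$, is $C^1$ on $(0,\infty)$, and satisfies $U(0)=0$ and $U'(\infty)=0$. It may be bounded.

Hubalek and Schachermayer \cite{Hub} studied \eqref{value} for Brownian reserves. Baran and Palmowski \cite{BP} treated the Hamilton--Jacobi--Bellman (HJB) equation for the process \eqref{CL} with bounded rates. For the wider literature on dividends, see \cite{Schmidli}.

Our starting point is the work of Baran, Constantinescu and Palmowski \cite{BCP}. For \emph{exponential} claims and $U(c)=c^\alpha/\alpha$ with \emph{rational} $\alpha\in(0,1)$, their Theorem 2 states that the value function and the optimal rate $c^*$ satisfy
\begin{equation}\label{old}
v(x)\sim\Big(\frac{1-\alpha}{\beta}\Big)^{1-\alpha}\frac{x^\alpha}{\alpha},\qquad c^*(x)\sim\frac{\beta x}{1-\alpha},\qquad x\to\infty,
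\end{equation}
with the matching formula for the derivative of $v$. Their Theorem 3 is the analogue for $U(c)=\ln(1+c)$. They formulate the problem for monotone Markov strategies, a restriction we do not impose, and analyze the same HJB equation as we do. Their method uses the exponential law to turn that equation into an ordinary differential equation.

We work with the nonlocal equation itself. The results are governed by
\[
\ell(x)=U(x)/U'(x),
\]
the \emph{fear of ruin} of Aumann and Kurz \cite{AK}. Let $\gamma>0$.
\begin{itemize}
\item Any two of the following statements imply the third: $c^*(x)\sim\beta x/\gamma$; $U'$ varies regularly with index $-\gamma$; and $\ell(x)\PP(x<Y\le2x)=o(x)$ (Theorem \ref{T2}). Hence \eqref{old} holds for all $\alpha\in(0,1)$ and all claim laws, while its logarithmic analogue can fail.
\item We find the second-order term for every utility when the claims have an exponential moment, and for regularly varying $U'$ when $\E\ell(Y)<\infty$ (Theorem \ref{T3}).
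\item For $U'(c)=(c+a)^{-\gamma}$, which includes both utilities of \cite{BCP}, we expand $c^*$ with error $o(x^{-n})$ whenever $n\ge1$ and $\E[Y^n\ell(Y)]<\infty$, and we expand $v$ accordingly. All coefficients are explicit in terms of one constant, which we do not evaluate (Theorem \ref{T4}).
\item For the same utilities, a claim tail that varies regularly with index $-\rho$ adds an explicit multiple of $\ell(x)\oF(x)$, provided $\rho-\max(1,\gamma)$ is a non-integer greater than $-1$ (Theorem \ref{T5}). It follows that the exponent in the moment condition cannot be lowered.
\end{itemize}

There are related results on optimal savings. Ma and Toda \cite{MT} proved asymptotic linearity of consumption in discrete time under regularly varying marginal utility and further conditions, and we take that hypothesis from them. Their income is nonnegative and there is no ruin, which is the source of our tail condition. With constant income, power utility and zero interest, Roulleau-Pasdeloup \cite{RP}, building on work of Helpman, expressed consumption through the Lambert function. That formula is the riskless prototype of our logarithmic second term.

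Section \ref{S2} establishes the HJB equation for large reserves. Section \ref{S3} states the asymptotic results, and Section \ref{S4} gives a numerical illustration. The asymptotic results are proved in the appendices.

\section{Hamilton--Jacobi--Bellman Equation}\label{S2}

All asymptotic relations refer to $x\to\infty$. We write $f\asymp g$ when $f=O(g)$ and $g=O(f)$, and $K$ denotes a constant that may change from line to line. Put $\delta=\beta+\lambda$. For $q,c>0$ and $\nu\in\mathbb R$, let
\[
H(q)=\sup_{d\ge0}\{U(d)+(\mu-d)q\},\qquad \eta_\nu(c)=U(c)-(c-\nu)U'(c).
\]
The function $H$ is finite and convex, hence continuous, and $H(U'(c))=\eta_\mu(c)$. Since $d\eta_\nu=(c-\nu)\,d(-U')$, the function $\eta_\nu$ is strictly increasing on $(\nu^+,\infty)$, and there
\begin{equation}\label{mv}
\eta_\nu(c_2)-\eta_\nu(c_1)=(\tilde c-\nu)\big(U'(c_1)-U'(c_2)\big)
\end{equation}
for some $\tilde c$ between $c_1$ and $c_2$. On the same interval, $U(d)+(\nu-d)U'(c)\le\eta_\nu(c)\le U(c)$ for all $d\ge0$, so $\eta_\nu(\infty)=U(\infty)$.

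For $f$ locally Lipschitz on $[0,\infty)$ and zero on $(-\infty,0)$, define
\begin{equation}\label{J}
Jf(x)=\lambda\E[f(x)-f(x-Y)]=\lambda f(0)\oF(x)+\lambda\int_0^xf'(x-y)\oF(y)\,dy .
\end{equation}

\begin{lem}\label{L1}
Let $T$ be exponential with rate $\beta$ and independent of $R$. For $x>0$ and $0<\epsilon\le1$,
\[
\E\big[U(\tfrac12\epsilon xe^{-\epsilon T});S_T\le \tfrac x2\big]\le\beta v(x)\le U(x)\PP(S_T\le x+\mu T)+(\beta x+\mu)U'(x).
\]
Consequently $v\asymp U$, $v(x)=o(x)$ and $\beta v(x)\to U(\infty)$.
\end{lem}
\begin{proof}
For the lower bound, pay at rate $\frac12\epsilon xe^{-\epsilon t}$ while $S_t\le x/2$, and nothing afterwards. The total paid is at most $x/2$.

For the upper bound, use $U(d)\le U(x)+U'(x)d$. Survival until $t$ requires $S_t\le x+\mu t$. Also $\int_0^td_s\,ds\le x+\mu t$, which gives $\int_0^\infty e^{-\beta t}d_t\,dt\le x+\mu/\beta$.

The consequences follow from $xU'(x)\le U(x)=o(x)$, from $U(sx)\ge sU(x)$ for $s\in[0,1]$, and from $\beta v\le U(\infty)$ together with Fatou's lemma.
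\end{proof}

The next theorem assumes neither smoothness nor concavity of $v$. Its proof combines the first-jump reduction for piecewise deterministic processes \cite{Davis} with the test function argument of viscosity theory \cite[Ch.~10]{Evans}.

\begin{thm}\label{T1}
The function $v$ is strictly increasing and locally Lipschitz on $[0,\infty)$. There are $x_0>0$ and a c\`adl\`ag function $c^*$ on $[x_0,\infty)$, with $\inf c^*>\mu$ and $c^*(x)\to\infty$, such that for every $x\ge x_0$ the right derivative of $v$ is $v_x(x)=U'(c^*(x))$, and
\begin{equation}\label{HJB}
H(v_x(x))=\eta_\mu(c^*(x))=\beta v(x)+Jv(x).
\end{equation}
Moreover, $c^*$ is the optimal rate above $x_0$ in the following sense. If $x>x_0$ and $\sigma=\inf\{t:X_t\le x_0\}$, then every admissible strategy satisfies
\begin{equation}\label{opt}
v(x)\ge\E_x\Big[\int_0^\sigma e^{-\beta t}U(d_t)\,dt+e^{-\beta\sigma}v(X_\sigma)\mathbf 1_{\{\sigma<\infty\}}\Big].
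\end{equation}
Equality is attained, and it holds exactly when $d_t=c^*(X_t)$ for almost every $t<\sigma$, almost surely.
\end{thm}
\begin{proof}
\emph{Step 1: reduction to a deterministic problem.} Clearly $v$ is nondecreasing. Paying nothing for a time $t$ gives $v(x)\ge e^{-\delta t}v(x+\mu t)$, so $v$ is locally Lipschitz. Put
\[
f(x)=\lambda\E v(x-Y),\qquad g=\delta v-f=\beta v+Jv\ge\beta v .
\]
The function $f$ is nondecreasing and right-continuous, hence upper semicontinuous. A strategy is deterministic before the first claim, and conditioning on that claim gives
\begin{equation}\label{DP}
v(x)=\sup\int_0^\infty e^{-\delta t}\big[U(d(t))+f(y(t))\big]dt .
\end{equation}
The supremum is over deterministic $d\ge0$ for which $y(t)=x+\mu t-\int_0^td(s)\,ds$ stays nonnegative. For the inequality ``$\ge$'', continue after the claim with a nearly optimal strategy for the nearest lower point of a fine locally finite grid, and use the continuity of $v$.

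Take $d$ feasible from $x$, and use $d+\epsilon\mathbf 1_{[0,1]}$ from $x+\epsilon$. The new path is nowhere below the old one, and $d\le2(x+\mu)$ on at least half of $[0,1]$. Hence
\begin{equation}\label{low}
v(x+\epsilon)-v(x)\ge\tfrac12\epsilon e^{-\delta}U'(2x+2\mu+\epsilon).
\end{equation}

\emph{Step 2: test functions.} Let $\varphi\in C^1$ satisfy $v\le\varphi$ near $x>0$, with equality at $x$ and $\varphi'(x)>0$. We claim that
\begin{equation}\label{test}
H(\varphi'(x))\ge g(x).
\end{equation}
Suppose not, and add $(y-x)^2$ to $\varphi(y)$. For small $r,\epsilon>0$ we then have $v\le\varphi$ and $H(\varphi')+f-\delta\varphi\le-\epsilon$ on $[x-r,x+r]$, and $v\le\varphi-r^2$ at the endpoints. For a feasible path, let $t_1$ be the smaller of $1$ and the hitting time of an endpoint. Differentiating $e^{-\delta t}\varphi(y(t))$ shows that the integral in \eqref{DP} is at most
\[
v(x)-\epsilon\int_0^{t_1}e^{-\delta t}dt-e^{-\delta t_1}(\varphi-v)(y(t_1))\le v(x)-e^{-\delta}\min(\epsilon,r^2).
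\]
This contradicts \eqref{DP} and proves \eqref{test}.

At a point of differentiability of $v$, some $C^1$ function touches $v$ from above \cite[Sec.~10.1.2]{Evans}, and its slope is positive by \eqref{low}. So $H(v')\ge g$ there. If $f$ is also continuous at that point, constant rates used for a short time in \eqref{DP} give $H(v')\le g$. Thus $H(v')=g$ almost everywhere.

\emph{Step 3: choice of the root.} Choose $x_0>0$ with $\beta v(x_0)>U(\mu)=H(U'(\mu))$. By \eqref{test}, the function $v(x)-U'(\mu)x$ has no local maximum in $(x_0,\infty)$. It tends to $-\infty$, so it is nonincreasing on $[x_0,\infty)$. Almost everywhere on this half-line, therefore, $v'=U'(c)$ with $c\ge\mu$ and $\eta_\mu(c)=g$. By \eqref{low}, $c$ is bounded on bounded sets.

Since $g$ is c\`adl\`ag, $c^*=\eta_\mu^{-1}(g)$ is defined and c\`adl\`ag on all of $[x_0,\infty)$, and $v$ is an integral of $U'(c^*)$. This proves \eqref{HJB}. The inequality $g\ge\beta v$ gives $\inf c^*>\mu$ and $c^*\to\infty$.

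\emph{Step 4: optimality.} Apply the chain rule and the compensation formula to $e^{-\beta t}v(X_t)$ up to $\sigma\wedge t$. Let $t\to\infty$, using $v(X_t)\le v(x+\mu t)$. The two sides of \eqref{opt} differ by
\[
\E_x\int_0^\sigma e^{-\beta t}\big[H(v_x(X_t))-U(d_t)-(\mu-d_t)v_x(X_t)\big]dt .
\]
The bracket is nonnegative and vanishes exactly when $d_t=c^*(X_t)$. This feedback can be implemented, because $y'=\mu-c^*(y)$ is solvable by separation of variables.
\end{proof}

From now on we write $p=v_x$ and keep the notation $g=\beta v+Jv$. The following bound replaces any information on a second derivative.

\begin{lem}\label{L2}
For $x_0\le x<y$,
\[
p(x)\le p(y)\exp\Big(\frac{\delta(y-x)}{\inf_{[x,y]}c^*-\mu}\Big).
\]
\end{lem}
\begin{proof}
Let $z\in[x,y]$. Insert $d=c^*(z)$ in the supremum defining $H(p(y))$, and recall that $\delta v-g$ is nondecreasing. This gives
\[
(c^*(z)-\mu)(p(z)-p(y))\le g(y)-g(z)\le\delta\int_z^yp(t)\,dt.
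\]
Now apply Gronwall's inequality backwards from $y$.
\end{proof}

\section{Asymptotic Analysis}\label{S3}

We write $f\in\RV_s$ if $f$ is measurable, eventually positive, and $f(tx)/f(x)\to t^s$ for all $t>0$. For $\gamma>0$, put
\[
\kappa=\beta/\gamma,\qquad\alpha=(1-\gamma)^+,\qquad\theta=\gamma+\alpha=\max(1,\gamma).
\]
The function $\ell$ is increasing and $\ell(x)\ge x$. If $U'\in\RV_{-\gamma}$, then $U\in\RV_\alpha$ and $\ell\in\RV_\theta$; see \cite[Sec.~1.5.6]{BGT}.

\subsection{Classical Risk Process \eqref{CL} and General Utility Function}

We begin with the first-order behaviour.

\begin{thm}\label{T2}
Let $\gamma>0$. Any two of the following statements imply the third:
\begin{enumerate}
\item[(a)] $c^*(x)\sim\kappa x$;
\item[(b)] $U'\in\RV_{-\gamma}$;
\item[(c)] $\ell(x)\,\PP(x<Y\le2x)=o(x)$.
\end{enumerate}
When they hold, $v_x\sim\kappa^{-\gamma}U'$. Furthermore, $v\sim\kappa^{-\gamma}U$ if $\gamma\le1$, and $v\sim U/\beta$ if $\gamma\ge1$.
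\end{thm}

Appendix \ref{A} contains the proof.

\begin{remark}
For $U(c)=c^\alpha/\alpha$ we have $\ell(x)=x/\alpha$, so (c) is automatic. Thus \eqref{old} holds for every claim law, including those with infinite mean. For $U(c)=\ln(1+c)$,
\[
c^*(x)\sim\beta x\quad\Longleftrightarrow\quad\PP(x<Y\le2x)=o(1/\ln x).
\]
This fails, for instance, when $\PP(Y=e^{j^2})=6/(\pi j)^2$ for $j\ge1$.
\end{remark}

To describe the next term, put $m=\mu-\lambda\E Y$ whenever the mean is finite. For $\nu\in\mathbb R$, define the Stieltjes integral
\[
\Phi_\nu(c)=\int_1^c(t-\nu)\,d\big(-\ln U'(t)\big).
\]

\begin{thm}\label{T3}
\textup{(i)} If $\E e^{\epsilon Y}<\infty$ for some $\epsilon>0$, then for every utility $U$,
\[
\Phi_m(c^*(x))=\beta x+o\big(|\ln U'(c^*(x))|\big).
\]
In particular, $\Phi_m(c^*(x))\sim\beta x$.

\textup{(ii)} Let $U'\in\RV_{-\gamma}$ with $\gamma>0$, and let $\E\ell(Y)<\infty$. Then $\Phi_m(c^*(x))-\beta x$ has a finite limit if and only if $\E[Y\ln^+Y]<\infty$. Otherwise,
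\[
\Phi_m(c^*(x))-\beta x\sim\gamma\lambda\int_1^x\E(Y-t)^+\,\frac{dt}t .
\]
\end{thm}

This is proved in Appendix \ref{B}. For example, if $U(c)=1-e^{-c}$ and the claims have an exponential moment, part (i) gives $c^*(x)=\sqrt{2\beta x}+m+o(1)$.

\subsection{Classical Risk Process \eqref{CL} and Hyperbolic Utility Function}

In this subsection,
\begin{equation}\label{hara}
U'(c)=(c+a)^{-\gamma},\qquad\gamma>0,\quad a\ge0,\quad\text{with }a>0\text{ if }\gamma\ge1 .
\end{equation}
Power utility is the case $a=0$, $\gamma=1-\alpha$, and logarithmic utility is the case $a=\gamma=1$. The order of $\ell(x)$ is $x$, $x\ln x$ or $x^\gamma$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$.

Let $n\ge0$ and $\E Y^{n+1}<\infty$. Put $M=m+a$ and $q_k=(-1)^k\lambda\E Y^k/k!$, and let
\[
\Psi_n(z)=z-M\ln z+\sum_{j=1}^nb_jz^{-j}.
\]
The numbers $b_j$ are fixed by requiring that, as $z\to\infty$,
\begin{equation}\label{rec}
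\Psi_n'(z)=1-\frac Mz+\frac{z^\gamma}{\gamma}\frac d{dz}\sum_{k=2}^{n+1}q_k\Big(\frac{\kappa}{\Psi_n'(z)}\frac d{dz}\Big)^{k-1}z^{-\gamma}+O(z^{-n-2}).
\end{equation}
The $k$th summand contributes $z^{-k}$ times a convergent power series in $1/z$. The coefficient of $z^{-j-1}$ is $-jb_j$ on the left. On the right it involves only $\gamma$, $\kappa$, $M$, $q_2,\dots,q_{j+1}$ and the $b_i$ with $i\le j-2$. So \eqref{rec} is an explicit recursion, and $b_j$ does not depend on $n$. It starts with
\[
b_1=-\kappa(\gamma+1)q_2,\qquad b_2=-\tfrac12\kappa(\gamma+2)\big(Mq_2-\kappa(\gamma+1)q_3\big).
\]

Under \eqref{hara}, $\Phi_m(c)-\gamma\Psi_0(c+a)$ is constant. If $\E\ell(Y)$ and $\E[Y\ln^+Y]$ are finite, Theorem \ref{T3} therefore shows that
\begin{equation}\label{C}
C=\lim_{x\to\infty}\big[\Psi_0(c^*(x)+a)-\kappa x\big]
\end{equation}
exists and is finite. For large $x$, let $Z_n(x)\sim\kappa x$ be the solution of
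\[
\Psi_n(Z_n(x))=\kappa x+C.
\]

\begin{thm}\label{T4}
Assume \eqref{hara}. Let $n\ge1$ and $\E[Y^n\ell(Y)]<\infty$. Then
\begin{align*}
c^*(x)&=Z_n(x)-a+o(x^{-n}),\\
v_x(x)&=Z_n(x)^{-\gamma}+o(x^{-\gamma-n-1}),\\
\beta v(x)&=\eta_m(Z_n(x)-a)+\sum_{k=2}^{n+1}q_k\frac{d^{k-1}}{dx^{k-1}}Z_n(x)^{-\gamma}+o(x^{-\gamma-n}).
\end{align*}
\end{thm}

\begin{remark}
Put $L=M\ln(\kappa x)+C$. Iterating the equation for $Z_n$ turns the first formula into
\begin{equation}\label{explicit}
c^*(x)+a=\kappa x+L+\sum_{j=1}^n\frac{P_j(L)}{x^j}+o(x^{-n}),
\end{equation}
where $P_j$ is a polynomial of degree at most $j$ and
\[
P_1(L)=\frac{ML}\kappa+\frac{(\gamma+1)\lambda\E Y^2}2 .
\]
For exponential claims, \eqref{explicit} holds for every $n$. Under the net profit condition $m>0$, the absolute error of the linear rules in \cite{BCP} is thus unbounded. It is asymptotic to $m\ln x$ for power utility and to $(m+1)\ln x$ for logarithmic utility.
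\end{remark}

When only finitely many moments exist, the tail of the claims enters the expansion. Set $Z_{-1}(x)=\kappa x+a$.

\begin{thm}\label{T5}
Assume \eqref{hara}. Let $\oF\in\RV_{-\rho}$, where $n<\rho-\theta<n+1$ for some integer $n\ge-1$. Then
\[
c^*(x)=Z_n(x)-a+(\Delta+o(1))\,\lambda\,\ell(x)\oF(x),
\]
where, with $1/\Gamma=0$ at the poles of $\Gamma$,
\[
\Delta=\frac{\Gamma(1+\alpha)\Gamma(1-\rho)}{\gamma(1-\rho)\Gamma(\alpha-\rho)}\quad\text{if }\gamma<1,\qquad
\Delta=\frac{\kappa^\gamma\rho}{\beta\gamma(\rho-\gamma)}\quad\text{if }\gamma\ge1 .
\]
\end{thm}

Theorems \ref{T4} and \ref{T5} are proved together in Appendix \ref{AC}.

\begin{remark}
The hypothesis of Theorem \ref{T4} cannot be weakened to $\E[Y^{n-\epsilon}\ell(Y)]<\infty$ for any $\epsilon>0$. Indeed, take Pareto claims with $\rho$ slightly below $\theta+n$. Then $\Delta\ne0$, so $c^*$ contains a term of non-integer index $\theta-\rho>-n$, which rules out any expansion of the form \eqref{explicit}.

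For power utility and $0<\rho<1$, the correction changes sign at $\rho=\alpha$. For large $x$, the optimal rate lies above $\kappa x$ if $\rho<\alpha$ and below it if $\rho>\alpha$.
\end{remark}

\section{Numerical Analysis}\label{S4}

This section is an illustration and is not used in the proofs. Table 1 of \cite{BCP} lists a numerical solution of the HJB equation, computed from an approximate initial condition. The parameters are $\alpha=0.5$, $\beta=0.05$, $\mu=0.26$ and $\lambda=0.1$, with exponential claims of mean $2.5$. The rates at $x=8,9,10$ are $c=0.8755$, $0.9626$, $1.0515$.

For these parameters $\kappa=0.1$, $M=0.01$, $b_1=-0.09375$ and $b_2\approx-0.03008$. By Theorem \ref{T4}, the increments of $\Psi_n(c^*(x))$ over unit intervals tend to $0.1$, whatever the value of $C$. The listed rates give the following increments.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
interval & $c$ & $\Psi_0(c)$ & $\Psi_1(c)$ & $\Psi_2(c)$\\ \hline
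$[8,9]$ & 0.087 & 0.086 & 0.096 & 0.103\\ \hline
$[9,10]$ & 0.089 & 0.088 & 0.096 & 0.102\\ \hline
\end{tabular}
\end{center}

The drift $m$ is small here, so the logarithmic term has little effect at these reserves. The terms containing $\E Y^2$ and $\E Y^3$ remove most of the discrepancy.

\appendix

\section{Proof of Theorem \ref{T2}}\label{A}

We use two facts about a function $f\in\RV_s$ \cite[Thm.~1.5.2, Props.~1.5.8 and 1.5.10]{BGT}. First, $f(tx)/f(x)\to t^s$ locally uniformly in $t>0$. Second, by Karamata's theorem, $\int_{x_1}^xf(t)\,dt/t\sim f(x)/s$ if $s>0$ and $x_1$ is large, and $\int_x^\infty f(t)\,dt/t\sim-f(x)/s$ if $s<0$.

Put $\phi(x)=xU'(x)$. Condition (c) then reads $U(x)\PP(x<Y\le2x)=o(\phi(x))$. Under (b), for every $\nu$,
\begin{equation}\label{h}
\frac{\eta_\nu(tx)-\eta_\nu(x)}{\phi(x)}\to\int_1^tu^{-\gamma}du-t^{1-\gamma}+1=\gamma\int_1^tu^{-\gamma}du=:h(t)
\end{equation}
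locally uniformly in $t>0$.

\begin{lem}\label{L3}
Suppose that $U'(2x)\asymp U'(x)$ and $c^*(x)\asymp x$. For fixed $0<s<t$,
\begin{multline}\label{inc}
\eta_0(c^*(tx))-\eta_0(c^*(sx))-\beta\big[v(tx)-v(sx)\big]\\
=-\lambda\E\big[v(tx-Y)-v(sx-Y);Y>sx/2\big]+o(\phi(x)).
\end{multline}
If \textup{(c)} also holds, the right-hand side is $o(\phi(x))$.
\end{lem}
\begin{proof}
We have $p\asymp U'(x)$ on $[sx/2,tx]$. By \eqref{HJB}, the left-hand side is $Jv(tx)-Jv(sx)+O(U'(x))$. The event $\{Y\le sx/2\}$ contributes $O(U'(x)\E[Y\wedge x])=o(\phi(x))$ to each of the two values of $Jv$. On its complement, the term $v(tx)-v(sx)$ contributes $O(\phi(x)\oF(sx/2))=o(\phi(x))$. This proves \eqref{inc}.

The expectation in \eqref{inc} lies between $0$ and $v(tx)\PP(sx/2<Y\le tx)$. Under (c) it is $o(\phi(x))$, as one sees by covering $(sx/2,tx]$ with a fixed number of dyadic intervals and using $v\asymp U$.
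\end{proof}

\subsection*{(a) and (b) imply (c)}
By \eqref{h}, the left-hand side of \eqref{inc}, divided by $\phi(x)$, tends to
\[
h(\kappa t)-h(\kappa s)-\beta\int_s^t(\kappa u)^{-\gamma}du=0 .
\]
For $s=1$ and $t=3$, the expectation in \eqref{inc} is at least $v(x)\PP(x<Y\le2x)$. Since $v\asymp U$, (c) follows.

\subsection*{(a) and (c) imply (b)}
Lemma \ref{L2} gives $p(x)\le Kp(3x)$ for large $x$. For large $y$ and $x=y/(1.1\kappa)$, we have $c^*(x)\le y$ and $c^*(3x)\ge2y$. Hence $U'(y)\le KU'(2y)$, and Lemma \ref{L3} applies.

The decreasing functions $u\mapsto U'(ux)/U'(x)$ are locally bounded on $(0,\infty)$, uniformly for large $x$. By Helly's theorem, every sequence $x\to\infty$ has a subsequence along which they converge pointwise. The limit $f$ is nonincreasing and $f(1)=1$. Divide \eqref{inc} by $\phi(x)$ and pass to the limit. When $\kappa s$ and $\kappa t$ are continuity points of $f$, we get
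\[
\kappa tf(\kappa t)-\kappa sf(\kappa s)=(1-\gamma)\int_{\kappa s}^{\kappa t}f(u)\,du .
\]
Thus $f(u)$ is a constant multiple of $u^{-\gamma}$ off a countable set, and everywhere by monotonicity. The constant is $f(1)=1$. All subsequential limits coincide, which proves (b).

\subsection*{(b) and (c) imply (a)}
We first show that $c^*(x)\asymp x$. The upper bound follows from (b) and \eqref{low}. If $\gamma<1$, the lower bound follows from $U(c^*(x))\ge g(x)\ge\beta v(x)\asymp U(x)$ and $U\in\RV_{1-\gamma}$.

Now let $\gamma\ge1$. We claim that
\begin{equation}\label{dy}
v(2x)-v(x)=O(\phi(x)).
\end{equation}
By (b), there is $A>0$ with $U'(y)\le K(x/y)^AU'(x)$ for $1\le y\le4x$ and $x\ge1$. For $x\ge1$ and $0<s\le1$, this implies
\begin{equation}\label{pot}
U(x)-U(sx)\le Ks^{-A}\phi(x),\qquad U(x)\PP(sx<Y\le4x)\le Ks^{-A}\phi(x).
\end{equation}
Indeed, if $sx<1$, both bounds follow from $U(x)\le Kx\le Kx^A\phi(x)$. If $sx\ge1$, the first follows from $U(x)-U(sx)\le xU'(sx)$. For the second, (c) and the monotonicity of $y/U(y)$ give
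\[
\PP(y<Y\le2y)\le K\frac{yU'(y)}{U(y)}\le K\Big(\frac xy\Big)^A\frac{\phi(x)}{U(x)},\qquad1\le y\le4x,
\]
and we sum over $y=2^jsx$.

Apply Lemma \ref{L1} at $2x$ and at $x$, with $\epsilon A<\beta$ so that $\E e^{\epsilon AT}<\infty$. The first bound in \eqref{pot} yields
\[
\beta\big[v(2x)-v(x)\big]\le U(x)\PP(x/2<S_T\le4x)+U(x)\PP(\mu T>2x)+O(\phi(x)).
\]
The middle term decays exponentially, so it is $O(\phi(x))$. By considering the largest claim, we see that the first term is at most
\[
\sum_{j\ge1}\PP(N_T=j)\,j\,U(x)\PP\Big(\frac x{2j}<Y\le4x\Big)\le K\phi(x)\,\E N_T^{A+1}.
\]
Since $N_T$ is geometric, \eqref{dy} follows.

By \eqref{dy}, for every large $x$ there is $y\in[x/2,x]$ with $p(y)\le KU'(x)$. By (b), $c^*(y)\ge\epsilon_1x$ with a fixed $\epsilon_1>0$. Further, \eqref{dy} and (c) give
\begin{align*}
g(y)-g(x)&\le\lambda\E[v(x-Y)-v(y-Y)]\\
&\le\lambda[v(x)-v(x/4)]+\lambda v(x)\PP(x/4<Y\le x)\le K\phi(x).
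\end{align*}
By \eqref{HJB} and \eqref{h}, it follows that $\eta_\mu(c^*(x))\ge\eta_\mu(x)-K\phi(x)$. Since $h(0+)=-\infty$ for $\gamma\ge1$, we obtain $\liminf c^*(x)/x>0$. So $c^*(x)\asymp x$ in all cases.

To identify the slope, put $c_x(t)=c^*(tx)/x$. Lemma \ref{L3} and \eqref{h} give, for every fixed $t>0$,
\[
h(c_x(t))=h(c_x(1))+\beta\int_1^tc_x(u)^{-\gamma}du+o(1).
\]
Without its error term, the right-hand side is bounded and Lipschitz on compact subsets of $(0,\infty)$, uniformly for large $x$. Every sequence $x\to\infty$ therefore has a subsequence along which $c_x$ converges pointwise. The limit $c$ satisfies $t/K\le c(t)\le Kt$ and solves the equation without the error term. Hence $c$ is $C^1$, $\gamma c'=\beta$ and $c(0+)=0$. So $c(1)=\kappa$, which proves (a).

\subsection*{The value function}
Statements (a) and (b) give $v_x=U'(c^*)\sim\kappa^{-\gamma}U'$. If $U$ is unbounded, then $\gamma\le1$ and integration gives $v\sim\kappa^{-\gamma}U$. If $U$ is bounded, then $\gamma\ge1$ and $v\sim U/\beta$ by Lemma \ref{L1}. The two formulas agree at $\gamma=1$. \qed

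\section{Proof of Theorem \ref{T3}}\label{B}

We compare $c^*$ with the rate that the riskless HJB equation with drift $\nu$ assigns to the same value $v(x)$. For large $x$, define $\hat c(x)>\nu^+$ and $\zeta(x)$ by
\[
\eta_\nu(\hat c(x))=\beta v(x),\qquad\zeta(x)=\frac{Jv(x)}{p(x)}-(\mu-\nu).
\]
Then $\hat c$ increases to infinity. By \eqref{HJB} and \eqref{mv}, there is $\tilde c$ between $\hat c$ and $c^*$ such that
\begin{equation}\label{cmp}
\eta_\nu(c^*)-\eta_\nu(\hat c)=\zeta p,\qquad\frac{U'(\hat c)}p=1+\frac\zeta{\tilde c-\nu}.
\end{equation}

\begin{lem}\label{L4}
If $\zeta=o(\tilde c)$, then $\Phi_\nu(c^*)-\Phi_\nu(\hat c)=(1+o(1))\zeta$. The functions $\Phi_\nu(\hat c)$ and $\ln U'(\hat c)$ are locally Lipschitz, with right derivatives
\begin{equation}\label{der}
\frac d{dx}\Phi_\nu(\hat c)=\beta-(\beta+o(1))\frac\zeta{\tilde c},\qquad\frac d{dx}\ln U'(\hat c)=-\frac{\beta+o(1)}{\hat c}.
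\end{equation}
If \textup{(a)--(c)} hold and $\zeta(x)=o(x)$, then $\hat c\sim\tilde c\sim\kappa x$. In that case, for a large fixed $x_1$ and a constant $C_1$,
\begin{equation}\label{rep}
\Phi_\nu(c^*(x))=\beta x+C_1+(1+o(1))\zeta(x)-\int_{x_1}^x\tilde\gamma(t)\zeta(t)\frac{dt}t,\qquad\tilde\gamma(t)\to\gamma .
\end{equation}
\end{lem}
\begin{proof}
By \eqref{cmp}, $U'\sim p$ uniformly between $\hat c$ and $c^*$. The first assertion then follows from $d\Phi_\nu=d\eta_\nu/U'$.

As functions of $\eta_\nu(c)$, both $\Phi_\nu(c)$ and $\ln U'(c)$ are $C^1$, with derivatives $1/U'(c)$ and $-1/((c-\nu)U'(c))$. The chain rule and \eqref{cmp} give \eqref{der}.

In the last case $\zeta p=o(\phi)$, so \eqref{h} and the monotonicity of $\eta_\nu$ force $\hat c\sim c^*$. Integrating \eqref{der} gives \eqref{rep}.
\end{proof}

In the rest of this appendix $\nu=m$, so $\mu-\nu=\lambda\E Y$. By \eqref{J}, for $x_0\le z<x$,
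\begin{equation}\label{split}
0\le Jv(x)-\lambda\int_0^{x-z}p(x-y)\oF(y)\,dy\le\lambda v(z)\oF(x-z).
\end{equation}

\subsection*{Part (i)}
Since $c^*\to\infty$, Lemma \ref{L2} provides a fixed $z$ such that $p(x-y)\le e^{\epsilon y}p(x)$ for $0\le y\le x-z$. In particular, $\oF(x-z)/p(x)\to0$. Hence
\[
\zeta(x)=\lambda\int_0^{x-z}\frac{p(x-y)}{p(x)}\oF(y)\,dy-\lambda\E Y+o(1).
\]
This is bounded, so Lemma \ref{L4} applies. From $p\sim U'(\hat c)$ and \eqref{der} we get $p(x-y)/p(x)\to1$ for each $y$. Dominated convergence now gives $\zeta\to0$.

For large $x$, therefore, $\Phi_m(c^*(x))=\Phi_m(\hat c(x))+o(1)>\Phi_m(\hat c(x-1))$, and so $\tilde c(x)\ge\hat c(x-1)$. The second formula in \eqref{der} gives
\[
\beta\int_{x_1}^x\frac{dt}{\hat c(t)}\sim|\ln p(x)|\to\infty .
\]
Integrating the first formula then gives $\Phi_m(c^*(x))=\beta x+o(|\ln p(x)|)$. Finally, $|\ln U'(c)|=o(\Phi_m(c))$ as $c\to\infty$, by the definition of $\Phi_m$.

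\subsection*{Part (ii)}
The moment assumption implies $\E Y<\infty$ and $\ell(x)\oF(x/2)\to0$. Thus (a)--(c) hold, and $v/p\asymp\ell$. Taking $z=x/2$ in \eqref{split} shows that $\zeta$ is bounded.

By \eqref{cmp} and Lemma \ref{L4}, $p=U'(\hat c)(1+O(1/x))$, and the derivative of $\ln U'(\hat c)$ is $O(1/x)$. Hence
\[
\frac{p(x-y)}{p(x)}=1+O\Big(\frac{1+y}x\Big)\quad\text{uniformly for }0\le y\le x/2 .
\]
Insert this in \eqref{split} and use $\int_{x/2}^x\oF(y)\,dy\le\ell(x)\oF(x/2)$. We obtain
\[
\zeta(x)=-\lambda\E(Y-x)^++O(\omega(x)),
\]
where
\[
\omega(x)=\frac1x\int_0^x(1+y)\oF(y)\,dy+\ell(x)\oF(x/2).
\]
Here $\omega\to0$, so $\zeta\to0$. By the theorems of Fubini and Karamata,
\[
\int_1^\infty\omega(x)\frac{dx}x\le2\E Y+K(1+\E\ell(Y))<\infty .
\]
The integral $\int_1^\infty\E(Y-t)^+dt/t$ is finite exactly when $\E[Y\ln^+Y]$ is. Both assertions now follow from \eqref{rep}. \qed

\section{Proofs of Theorems \ref{T4} and \ref{T5}}\label{AC}

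We construct an approximate solution of \eqref{HJB}, estimate its residual, and transfer that estimate to $v$. The size of the residual is described by a function $G\in\RV_{-\chi}$ and a constant $\Lambda$. In Theorem \ref{T4} we take
\[
G(x)=x^{-\gamma-n},\qquad\chi=\gamma+n,\qquad\Lambda=0 .
\]
In Theorem \ref{T5} we take
\[
G(x)=\lambda\oF(x)v(x),\qquad\chi=\rho-\alpha,\qquad
\Lambda=\begin{cases}\dfrac{\Gamma(1+\alpha)\Gamma(1-\rho)}{\Gamma(1+\alpha-\rho)},&\gamma<1,\\[2mm]1,&\gamma\ge1.\end{cases}
\]
In both theorems (b) and (c) hold, and hence so does (a). Also $x^{-\gamma-n-1}=o(G(x))$, and $\chi>\gamma$ when $n\ge0$. We shall prove that
\begin{equation}\label{goal}
c^*(x)+a-Z_n(x)=\Big(\frac{\chi\Lambda}{\gamma(\chi-\gamma)}+o(1)\Big)\frac{G(x)}{p(x)} .
\end{equation}
By Theorem \ref{T2}, $v/p\sim\ell$ if $\gamma<1$ and $v/p\sim\kappa^\gamma\ell/\beta$ if $\gamma\ge1$. So \eqref{goal} is the stated formula for $c^*$ in both theorems.

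\subsection*{Step 1: the approximate solution}
Let $n\ge0$ and write $Z=Z_n$. Take $u$ to be zero on $(-\infty,0)$, constant on $[0,x_1]$ for a large $x_1$, continuous on $[0,\infty)$, and such that $u'=Z^{-\gamma}$ beyond $x_1$. Since $Z'=\kappa/\Psi_n'(Z)$, for each $k\ge1$ we have
\begin{equation}\label{uk}
u^{(k)}(x)=\Big(\frac\kappa{\Psi_n'(z)}\frac d{dz}\Big)^{k-1}z^{-\gamma}\Big|_{z=Z(x)}\sim\frac{d^{k-1}}{dx^{k-1}}(\kappa x)^{-\gamma}.
\end{equation}
Moreover,
\[
\frac d{dz}\eta_m(z-a)=\gamma z^{-\gamma}\Big(1-\frac Mz\Big),\qquad\beta u'=\gamma Z^{-\gamma}\Psi_n'(Z)Z'.
\]
By \eqref{rec}, the derivative of $\beta u-\eta_m(Z-a)-\sum_{k=2}^{n+1}q_ku^{(k)}$ is therefore $O(x^{-\gamma-n-2})$. We can thus choose the free constant $u(0)$ so that
\begin{equation}\label{ueq}
\beta u=\eta_m(Z-a)+\sum_{k=2}^{n+1}q_ku^{(k)}+O(x^{-\gamma-n-1}).
\end{equation}

Put $w=v-u$. By \eqref{C}, $c^*+a-Z\to0$. Appendix \ref{B} shows that $\beta v=\eta_m(c^*)-\zeta p$ with $\zeta\to0$. Hence
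\begin{equation}\label{w0}
w(x)=o(x^{-\gamma}),\qquad w'(x)=o(x^{-\gamma-1}),
\end{equation}
where $w'$ denotes the right derivative for large $x$. For $n=-1$ we simply put $u=v$.

\subsection*{Step 2: the residual}
For $n\ge-1$, define
\[
Q_x(y)=\sum_{k=0}^{n+1}\frac{(-y)^k}{k!}u^{(k)}(x)-u(x-y),\qquad r(x)=\lambda\E Q_x(Y).
\]
We have $u\sim v\asymp U$, $x^{1-\gamma}=O(U(x))$, and $u^{(k)}=O(x^{1-\gamma-k})$ for $1\le k\le n+2$. Taylor's formula for $y\le x/2$, and termwise bounds for $y>x/2$, give
\begin{equation}\label{Q}
|Q_x(y)|\le\begin{cases}Kx^{1-\gamma}(y/x)^{n+2},&y\le x/2,\\KU(x)(y/x)^{n+1},&y>x/2.\end{cases}
\end{equation}
We claim that
\begin{equation}\label{res}
r(x)=(\Lambda+o(1))G(x).
\end{equation}

Consider first Theorem \ref{T4}. Since $\E Y^{n+1}<\infty$, we have $\E[Y^{n+2};Y\le x]=o(x)$. So the event $\{Y\le x/2\}$ contributes $o(G)$. For $y>x/2$, we use $U(x)\le x^{-\gamma}\ell(x)\le Kx^{-\gamma}\ell(y)$ and $y\le\ell(y)$ to get
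\[
|Q_x(y)|\le K\big(U(x)+x^{-\gamma-n}y^{n+1}\big)\le Kx^{-\gamma-n}y^n\ell(y).
\]
This part also contributes $o(G)$, which proves \eqref{res}.

Consider now Theorem \ref{T5}. Uniformly on compact subsets of $(0,\infty)\setminus\{1\}$,
\[
\frac{Q_x(xt)}{v(x)}\to B(t)=\sum_{k=0}^{n+1}\binom\alpha k(-t)^k-(1-t)^\alpha\mathbf 1_{\{t<1\}}.
\]
By \eqref{Q}, these functions are uniformly bounded near $t=1$. The measures $\PP(Y/x\in dt)/\oF(x)$ converge vaguely on $(0,\infty)$ to $\rho t^{-\rho-1}dt$. It remains to bound the contributions of large and small $t$ to $r/G$, which we do with \eqref{Q}.
\begin{itemize}
\item Since $\rho>n+1$, Karamata's theorem bounds the contribution of $t>1/\epsilon$ by $K\epsilon^{\rho-n-1}$ in the limit.
\item If $\gamma\le1$, then $\rho<n+2$. The same theorem bounds the contribution of $t\le\epsilon$ by $K\epsilon^{n+2-\rho}$ in the limit.
\item If $\gamma>1$, choose $s>0$ with $\rho+1-\gamma<s<\min(\rho,n+2)$. The contribution of $t\le1/2$ is at most $Kx^{1-\gamma-s}\E Y^s/\oF(x)$, which tends to zero.
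\end{itemize}
Thus $r/G\to\rho\int_0^\infty B(t)t^{-\rho-1}dt$. If $\gamma\ge1$, then $B=\mathbf 1_{[1,\infty)}$ and the limit is $1$. If $\gamma<1$, then
\[
\int_0^\infty B(t)t^{-\rho-1}dt=\int_0^1B(t)t^{-\rho-1}dt-\sum_{k=0}^{n+1}\binom\alpha k\frac{(-1)^k}{k-\rho}.
\]
The right-hand side is meromorphic in $\operatorname{Re}\rho<n+2$. For $\rho<0$ it equals
\[
-\int_0^1(1-t)^\alpha t^{-\rho-1}dt=-\frac{\Gamma(-\rho)\Gamma(1+\alpha)}{\Gamma(1+\alpha-\rho)}.
\]
Analytic continuation shows that the limit of $r/G$ is $\Lambda$. This completes the proof of \eqref{res}.

\subsection*{Step 3: the case $n=-1$}
Here $r=Jv$, and $G/p$ is regularly varying with index $\gamma-\chi=\theta-\rho\in(0,1)$. Apply Lemma \ref{L4} with $\nu=-a$, for which $\Phi_\nu(c)=\gamma(c-1)$. By \eqref{res}, $\zeta=(\Lambda+o(1))G/p=o(x)$. Formula \eqref{rep} and Karamata's theorem give
\[
\gamma c^*(x)=\beta x+\Big(\Lambda-\frac{\gamma\Lambda}{\gamma-\chi}+o(1)\Big)\frac{G(x)}{p(x)},
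\]
which is \eqref{goal}.

\subsection*{Step 4: the case $n\ge0$}
By the definition of $r$,
\[
Ju=\lambda\E[Y]\,u'-\sum_{k=2}^{n+1}q_ku^{(k)}+r .
\]
Together with \eqref{ueq} and \eqref{res}, this gives $\beta u+Ju=\eta_\mu(Z-a)+(\Lambda+o(1))G$. Subtract this from \eqref{HJB} and use \eqref{mv}. Both $c^*$ and $Z$ equal $\kappa x+O(\ln x)$, so
\begin{equation}\label{lin}
\big(\kappa x+O(\ln x)\big)w'+\beta w+Jw=-(\Lambda+o(1))G .
\end{equation}

By \eqref{J},
\[
\frac{Jw(x)}\lambda=\int_0^{x/2}w'(x-y)\oF(y)\,dy+\Big[w(0)\oF(x)+\int_0^{x/2}w'(t)\oF(x-t)\,dt\Big].
\]
The first integral is at most $\E Y\cdot\sup_{[x/2,x]}|w'|$ in absolute value. We show that the bracket is $o(G)$. By \eqref{w0}, $w'$ is integrable, so the bracket is $O(\oF(x/2))$. In Theorem \ref{T4} this suffices, because $\oF(x)=o(x^{-n}/\ell(x))$ and $x^\gamma=O(\ell(x))$. In Theorem \ref{T5}, dominated convergence shows that the bracket divided by $\oF(x)$ tends to $w(0)+\int_0^\infty w'(t)\,dt=w(\infty)=0$.

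Now suppose that
\begin{equation}\label{boot}
w'(x)=O\big(G(x)/x+x^{-s}\big)
\end{equation}
for some $s\ge\gamma+1$. By \eqref{w0}, this holds for $s=\gamma+1$. Then \eqref{lin} becomes
\[
\kappa xw'+\beta w=-(\Lambda+o(1))G+O(x^{1/2-s}).
\]
The left-hand side is $\kappa x^{1-\gamma}(x^\gamma w)'$, and $x^\gamma w\to0$ by \eqref{w0}. Integrate from $x$ to infinity, using $\chi>\gamma$ and Karamata's theorem, and substitute the result back into the equation. We obtain
\begin{equation}\label{fin}
\begin{aligned}
w&=\Big(\frac\Lambda{\kappa(\chi-\gamma)}+o(1)\Big)G+O(x^{1/2-s}),\\
\kappa xw'&=-\Big(\frac{\chi\Lambda}{\chi-\gamma}+o(1)\Big)G+O(x^{1/2-s}).
\end{aligned}
\end{equation}
So \eqref{boot} holds with $s+\frac12$ in place of $s$. After finitely many repetitions, $x^{1/2-s}=o(G)$, and the $O$-terms in \eqref{fin} can be dropped.

Finally, $w'=(c^*+a)^{-\gamma}-Z^{-\gamma}$. The mean value theorem gives
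\[
c^*+a-Z=-(1+o(1))\frac{\kappa xw'}{\gamma p},
\]
and \eqref{goal} follows. In Theorem \ref{T4}, \eqref{fin} says that $w=o(x^{-\gamma-n})$ and $w'=o(x^{-\gamma-n-1})$. With \eqref{ueq}, these are the formulas for $v$ and $v_x$. \qed

\end{document}
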